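# Minimum Delay of Carrier-Sense Multiple Access with Short Backoff Units via Threshold-Based Reconfigurable MAC

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reconfigurable MAC schemes give contention-free access to busy devices and let the others contend. We compare this architecture with all possible protocols on an error-free slotted carrier-sense channel with Poisson traffic of known rates, unlimited buffers, packet bursts and free feedback. As the ratio $\beta$ of the backoff unit to the packet length tends to zero, we determine the minimum mean delay. It is given by the mean of an explicit density, up to factors $1\pm\varepsilon$ in the delay and in the overhead function that defines the density. The result is uniform in the number of devices, their rates and the load. The optimum is attained, in the same sense, by polling the devices whose rates exceed a backlog-dependent threshold and letting the rest contend. For a fixed number of slices with a large total backlog, we also characterize the achievable backlogs to first order by an additive airtime formula.**

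## I. Introduction

### A. Background and Motivation

An access point (AP) serving many sporadic devices does not know which of them have packets. It can find out by polling, which costs a short idle period per device, or by contention, which costs collisions. Dalili Shoaei, Derakhshani and Le-Ngoc [1] combine the two in a reconfigurable medium access control (MAC) scheme. In each frame, devices that are likely to be active receive deterministic assignment (DA), and the others use random access (RA). Their Theorem 1 states that, for one slice, the partition maximizing the frame throughput is a threshold rule. For virtualized networks they suggest one threshold per slice.

That theorem compares partitions with one another. It leaves open whether one should partition at all. A protocol could test overlapping groups, let devices act on queue lengths and arrival times, piggyback long reports, or signal through deliberate collisions. Throughput cannot decide the question when buffers are unlimited, because polling alone then sustains every load below one. We therefore ask for the smallest mean delay that any protocol can achieve.

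### B. Scope of the Paper and Contributions

We work in the model of Section II and make three contributions.

First, we find the minimum mean delay as $\beta\to0$, in the sense of Theorem 1, and construct a threshold protocol that attains it. The result holds uniformly over all finite populations and all loads below one.

Second, we prove a lower bound on the airtime that any protocol must waste to meet given backlog targets (Theorem 2). It holds for every $\beta<1/2$ and is additive over slices. One threshold per slice matches it to first order when $\beta$ is small, the number of slices is fixed and the total backlog is large (Theorem 3).

Third, we evaluate the optimum for identical devices and for Zipf traffic. In large networks the delay changes order when the spare capacity crosses $\sqrt{2\beta}$.

Two differences from [1] matter. An unused poll costs one backoff unit here, rather than a whole packet slot. Also, we take the rates as known and do not study learning regret.

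### C. Related Works

Carrier sensing achieves throughput about $1-\sqrt{2\beta}$ with an infinite population [2]. Humblet and Mosely [3] and Molle [4] bound the throughput of general protocols using genies. Our genie, which exposes two participants of a collision, comes from this line of work. Kleinrock [5] discusses delay under random access and conjectures a lower bound. Hajek, Likhanov and Tsybakov [6] determine the delay within a factor of three for an infinite population at moderate load and large propagation delay.

For finite populations, minislot polling appears in [7] and a practical hybrid in [8]. Ouyang and Teneketzis [9] achieve delay at most $2N/(1-\lambda)$ for $N$ devices at load $\lambda$ without sensing. Mohan *et al.* [10] prove that cyclic exhaustive service minimizes delay for equal rates among schedulers that select one queue per slot, and they build hybrids on this result. We know of no earlier delay bound over all carrier-sense protocols that is asymptotically attained for arbitrary heterogeneous populations.

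We use several established tools: square-root polling frequencies [11], arrival-time windows [12], tree splitting [13], and the product structure of communication transcripts [14]. The density in Theorem 1 is related to the Bessel workload limit of polling systems [15]. The main new step is a potential function that charges idle time, collisions and waiting together for an arbitrary protocol.

### D. Structure

Section II gives the model and Section III states the results. Section IV constructs the protocol. Section V bounds the overhead of all protocols, and Section VI completes the delay analysis. Section VII gives examples and Section VIII concludes.

## II. System Model

### A. Network Model

Packets arrive at $N$ devices as independent Poisson processes with rates $\lambda_1\ge\dots\ge\lambda_N>0$. Buffers are unlimited and initially empty. A packet lasts one time unit and a backoff unit lasts $\beta\in(0,1/2)$. Put
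$$\lambda=\sum_i\lambda_i<1,\qquad \delta=1-\lambda,\qquad a=\sqrt{2\beta}.$$

The channel is used in non-overlapping *opportunities*. At the start of each, every device either transmits or stays silent.

- If nobody transmits, the opportunity lasts $\beta$.
- If two or more devices transmit, nothing is delivered and it lasts $1+\beta$.
- If exactly one transmits, that device *holds* the channel. It sends $k\ge1$ packets back to back, deciding after each whether to continue. The opportunity lasts $k+\beta$.

The decision to continue plays the role of the piggybacked bit in [1].

### B. Device Operation

The *public history* consists of the outcomes, the identities of successful senders, their decisions to continue, and their packet headers. A header is any finite string and is public once its successful packet starts. Dummy packets are allowed and are marked in the header.

The AP chooses the start of the next opportunity from the public history and may leave gaps. Each device acts on the public history and its own past arrival times. Everyone knows the rates and may use random coins independent of the arrivals. A *protocol* is any collection of measurable rules of this kind.

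### C. Performance Metrics

Let $Q_i(t)$ count the packets of device $i$ whose successful transmission has not started, and let $Q=\sum_iQ_i$. Let $A(t)$ count the arrivals in $[0,t]$, and let $I(t)$ be the time in $[0,t]$ not spent delivering data. The unfinished work is
$$W(t)=A(t)-t+I(t),\qquad Q(t)\le W(t)\le Q(t)+1. \tag{1}$$
Following Little's law, we define the mean backlog and the mean delay by
$$\bar Q=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb EQ(t')\,dt',\qquad D=1+\bar Q/\lambda .$$
If the devices are divided into slices, $\bar Q_s$ denotes the mean backlog of slice $s$.

On every sample path, $Q$ and $W$ are at least their values in the M/D/1 queue with the same arrivals. Hence
$$D\ge1+\lambda/(2\delta). \tag{2}$$

## III. Problem Formulation

We seek $D^*=\inf D$, where the infimum is over all protocols. For $\nu,u>0$, define
$$F(\nu)=a\sum_i\min\{\lambda_i,\sqrt{\nu\lambda_i}\},\qquad G(u)=\max_{\nu>0}\{F(\nu)-\nu u\}. \tag{3}$$
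To first order, $G(u)$ will be the least fraction of time spent finding packets when the backlog is $u$. For $c\ge0$, let $\Phi_c$ be the mean of the probability density
$$\pi_c(u)\ \propto\ \exp\Big(-\frac2\lambda\int_0^u\big(\delta-cG(v)\big)\,dv\Big),\qquad u>0. \tag{4}$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\beta_0>0$ such that the following holds for all $\beta\le\beta_0$, all $N$ and all rates with $\lambda<1$.*

*(a) Every protocol has $D\ge(1-\varepsilon)(1+\Phi_{1-\varepsilon})$.*

*(b) The threshold protocol in Algorithm 1 has $D\le(1+\varepsilon)(1+\Phi_{1+\varepsilon})$.*

**Remark 1.** The theorem gives $D^*\sim1+\Phi_1$ whenever $1+\Phi_c$ is asymptotically insensitive to small changes of $c$. This can fail near the transition $\delta=a$, where a small change of overhead changes the order of the delay. There the two bounds may be far apart.

For slices, let $G_s$ be given by (3) with the sum restricted to slice $s$.

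**Theorem 2.** *Let $\beta<1/2$ and divide the devices into any number of slices. If a protocol has $\bar Q_s\le q_s$ for all $s$, where $1/\delta\le q_s<\infty$, then*
$$\sum_sG_s(q_s)\le\frac{1+3a/2}{1-a}\,\delta .$$

**Theorem 3.** *Fix the number $S$ of slices and $\varepsilon\in(0,1)$, and let $\beta\le\beta_0(S,\varepsilon)$. Suppose that positive targets $q_s$ satisfy*
$$\sum_sG_s(q_s)\le(1-\varepsilon)\delta,\qquad q:=\sum_sq_s\ge\frac2{\varepsilon^2\delta}.$$
*Then a protocol with one fixed threshold partition per slice has $\bar Q_s\le q_s+\varepsilon q$ for all $s$.*

In this regime, slice $s$ needs airtime equal to its own load plus $G_s(q_s)$, and joint contention across slices saves nothing to first order.

We will use the following properties. Put $u_c=\inf\{u>0:cG(u)\le\delta\}$.

**Lemma 1.** *The function $G$ is convex and nonincreasing, satisfies $0<G\le a$, and tends to zero. The product $uG(u)$ is nondecreasing. Every maximizer in (3) satisfies $\nu u\le G(u)$. The mean $\Phi_c$ is nondecreasing in $c$, and $\Phi_0=\lambda/(2\delta)$. For $0<c<c'$,*
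$$\Phi_c\le u_{c'}+\frac{c'}{2(c'-c)\delta},\qquad \Phi_{c'}\ge u_c-\frac{c'}{2(c'-c)\delta}. \tag{5}$$

*Proof.* See Appendix A. □

## IV. Threshold-Based Reconfigurable MAC

### A. Choice of the Partition

A *threshold partition* is a pair $(\nu,k)$ with $\lambda_i\ge\nu$ for $i\le k$ and $\lambda_i\le\nu$ for $i>k$. Device $i\le k$ uses DA, with nominal polling period
$$\tau_i=a/\sqrt{\nu\lambda_i}.$$
The other devices, whose total rate is $\Lambda$, use RA. The nominal backlog and overhead are
$$u=\tfrac12\sum_{i\le k}\lambda_i\tau_i,\qquad \omega=\sum_{i\le k}\beta/\tau_i+a\Lambda .$$
Substitution gives
$$\omega+\nu u=F(\nu),\qquad k\le2u/a. \tag{6}$$

**Lemma 2.** *For $v>a$ and $\nu_0>0$, there is a threshold partition with $\nu\ge\nu_0$, $u\le v$ and $\omega\le G(v-a)+\nu_0v$.*

*Proof.* Start with $k=0$ and $\nu=\max\{\lambda_1,\nu_0\}$. Decrease $\nu$, increasing $k$ one step at a time whenever $\nu=\lambda_{k+1}$. Then $u$ grows continuously except for jumps of size $a/2$. Stop as soon as $u\ge v-a$ or $\nu=\nu_0$. In the first case, (6) gives $\omega\le G(u)\le G(v-a)$. In the second, $\omega\le F(\nu_0)\le G(v)+\nu_0v$. □

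### B. Jobs and Collision Resolution

A *job* consists of a set of devices and an interval of arrival times. It is *released* at the end of that interval. The AP serves jobs one at a time in order of release, and it pauses only when no released job remains.

To serve a job, the AP opens an opportunity for those of its devices that have packets from the interval. A successful device sends all such packets. After a collision, each participant picks one of $\lceil1/a\rceil$ new opportunities uniformly at random. Further collisions are treated recursively.

A job with $K$ packets therefore lasts $B=K+\beta+Z$, where $Z$ is the number of collisions multiplied by $1+\lceil1/a\rceil\beta\le1+a$. A job with one device has $Z=0$.

Suppose that $K$ is Poisson with mean $m\le a$. There are at most $\binom K2$ pairs of active devices. Each pair shares more than $d$ opportunities with probability $\lceil1/a\rceil^{-d}$, and every collision involves some pair. Summing over pairs and using Minkowski's inequality gives
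$$\mathbb EZ\le\frac{1+a}{1-a}\,\frac{m^2}2,\qquad \mathbb E[KZ]=O(m^2),\qquad \mathbb EZ^p=O(m^2)\quad(1\le p\le4). \tag{7}$$

### C. Frame Structure

Given a scale $L\ge1/\delta$, set
$$r=a^{1/8},\qquad \eta=r^4,\qquad T=\eta L/\delta,\qquad \nu_0=r^2\delta/L,\qquad \sigma=\frac1{\delta L}\le1. \tag{8}$$
Thus $\delta T=\eta L$ and $T=\eta\sigma L^2$.

Frame $n$ handles the arrivals in $(nT,(n+1)T]$. Given a target $v\in[rL,L/r]$, take the partition of Lemma 2 and release jobs at the following offsets from $nT$.

- *DA jobs.* Round each $\tau_i$ down to an integer power of $1+r$. Devices with the same rounded period $\tau$ form a class, with total rate $\Lambda'$. Release their single-device jobs cyclically, with a gap $\tau\lambda_i/\Lambda'$ before the job of device $i$. Keep the releases in $(0,T)$, and add one for each DA device at $T$.
- *RA jobs.* Release one job for all RA devices at each multiple of $a/(\Lambda+\delta)$ in $(0,T)$, and one at $T$.

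The interval of a job begins at the previous release for its devices, or at the start of the frame if there is none.

Let $nT+X_n$ be the time at which all jobs of frames before $n$ are finished, with $X_0=0$. We call $X_n\ge0$ the *lag*. The AP knows it before serving frame $n$, and it is independent of that frame's arrivals.

> **Algorithm 1: Threshold-based reconfigurable MAC**
>
> **Input:** the rates, $\beta$ and $\varepsilon$.
>
> **If** $\delta>a^{3/4}$: every $a$ time units, release one job containing all devices.
>
> **Otherwise:** set $L=1/\delta+u_{1+\varepsilon/2}$, and for $n=0,1,\dots$:
> 1. Let $v$ be the point of $[rL,L/r]$ nearest to $X_n-rL$.
> 2. Choose the threshold partition of Lemma 2.
> 3. Serve the jobs of frame $n$.

For one frame with a given target, let $B_1,B_2,\dots$ be the job durations in order of release. They are independent. Define
$$\Omega=\sum_j\mathbb EB_j-\lambda T,\qquad M=\max_j\Big|\sum_{l\le j}(B_l-\mathbb EB_l)\Big| .$$
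Let $U(t)$ be the expected number of packets that have arrived by offset $t$ but whose jobs are not yet released.

**Lemma 3.** *Let $\delta\le a^{3/4}$ and let $a$ be small. There is $\bar u\le v$ for which the following hold, with absolute implied constants.*

*(i) $U(t)\le\bar u+5r^6L$ for all $t$, and $U(t)\ge\bar u-5r^6L$ for $r^2T\le t<T$.*

*(ii) $0\le\Omega\le(1+r)^2G(v)T+O(r^5L)$.*

*(iii) $\operatorname{Var}\sum_jB_j=(1+O(r))T$ and $\mathbb EM^4=O(r^8L^4)$.*

*(iv) $X_{n+1}=X_n+\sum_jB_j-T+Y$, where $0\le Y\le(\bar u+2\eta L+M-X_n)^+$. At offset $t$, released jobs contain at most $(X_n+Y+M+\Omega-U(t))^+$ waiting packets.*

*Proof.* See Appendix B. □

## V. Overhead of an Arbitrary Protocol

Choose $\nu_i>0$ for each device, and put $w_i=\min\{1,\sqrt{\nu_i/\lambda_i}\}$.

**Lemma 4.** *Fix a protocol and a time $t_0$. Condition on all coins and on the whole past up to $t_0$, and measure time and $I$ from $t_0$. For every bounded stopping time $\zeta$ of the public history,*
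$$a\Big(1-\frac a4\Big)\Big(\sum_i\lambda_iw_i-\max_i\lambda_iw_i\Big)\mathbb E\zeta\ \le\ \mathbb E\Big[(1+a)I(\zeta)+\sum_i\nu_i\int_0^\zeta Q_i\,dt+aQ(\zeta)\Big]+3. \tag{9}$$

*Proof.* **Step 1: The genie.** At the start of each opportunity, a genie announces the decisions of devices $1,2,\dots$ in order. It stops after the second transmitter, if there is one. Let $\mathcal H_t$ be the transcript of these announcements and the public history up to $t$. There are countably many transcripts.

Each entry is a function of earlier entries and of the past arrivals at one device. The event that a given transcript occurs is therefore a product of events, one for each device. The event for device $i$ involves its arrivals only up to its last entry. Hence, given $\mathcal H_t$, the devices are independent, and the arrivals at each device since its last entry are still Poisson.

**Step 2: The potential.** Let $\psi(y)=ay-y^2/2$ for $0\le y\le a$, and let $\psi(y)=\beta$ for $y\ge a$. This function is concave and nondecreasing. With $0^0=1$, define
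$$y_i(t)=\mathbb E\big[1-(1-w_i)^{Q_i(t)}\mid\mathcal H_t\big],\qquad V(t)=\sum_{i\text{ not holding the channel}}\psi(y_i(t)).$$
Since $y_i\le w_i\mathbb E[Q_i\mid\mathcal H_t]$ and $\nu_i\ge\lambda_iw_i^2$,
$$0\le V\le a\,\mathbb E[Q\mid\mathcal H_t],\qquad \nu_i\mathbb E[Q_i\mid\mathcal H_t]\ge\lambda_iw_iy_i. \tag{10}$$

Between starts of opportunities, a device that is not holding the channel has $\dot y_i=\lambda_iw_i(1-y_i)$. Consequently,
$$\frac d{dt}\psi(y_i)+\nu_i\mathbb E[Q_i\mid\mathcal H_t]\ \ge\ \lambda_iw_i\big[(a-y_i)^+(1-y_i)+y_i\big]\ \ge\ \lambda_iw_i\,a\Big(1-\frac a4\Big). \tag{11}$$
At most one device holds the channel at a time. When it stops, $V$ cannot decrease.

**Step 3: The drop at an opportunity.** Condition on the transcript just before an opportunity. Let $p_i$ be the probability that device $i$ transmits, and let $n_i$ count the transmitters among the first $i$ devices. The genie announces the decision of $i$ with probability $\rho_i=\Pr(n_{i-1}\le1)$, independently of that device. If it does not, $y_i$ is unchanged.

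Let $z$ be the new value of $y_i$ if $i$ is announced silent. Then $y_i\le p_i+(1-p_i)z$. Moreover,
$$\psi\big(p+(1-p)z\big)\le\psi(p)+(1-p)\psi(z)\qquad(0\le p,z\le1).$$
Indeed, the two sides agree at $z=0$, and by concavity the derivative of the left side in $z$ is no larger than that of the right side. The term of a transmitting device stays nonnegative. Thus the expected drop of $V$ is at most $\sum_i\rho_i\psi(p_i)$.

We claim that, with $P_2=\Pr(n_N\ge2)$,
$$\sum_i\rho_i\psi(p_i)\le\beta+(1+a)P_2. \tag{12}$$
Replacing each $p_i$ by $\min\{p_i,a\}$ leaves $\psi(p_i)$ unchanged, does not decrease any $\rho_i$, and does not increase $P_2$. We may therefore assume $p_i\le a$.

Put $\alpha_i=\Pr(n_i\ge1)$. Then $\alpha_i-\alpha_{i-1}=(1-\alpha_{i-1})p_i$, and
$$\Pr(n_i=1)\ge(1-\alpha_i)\sum_{j\le i}p_j\ge\alpha_i(1-\alpha_i).$$
Since $P_2=\sum_i\Pr(n_{i-1}=1)p_i$ and $\rho_i\ge1-\alpha_{i-1}$, telescoping gives
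$$\frac{\alpha_N^2}2=\sum_i\Big[\alpha_{i-1}(1-\alpha_{i-1})p_i+\frac{(1-\alpha_{i-1})^2p_i^2}2\Big]\le P_2+\sum_i\frac{\rho_ip_i^2}2 .$$
Also, $\sum_i\rho_ip_i=\mathbb E\min\{n_N,2\}=\alpha_N+P_2$. It follows that
$$\sum_i\rho_i\psi(p_i)\le a\alpha_N-\frac{\alpha_N^2}2+(1+a)P_2\le\beta+(1+a)P_2,$$
which is (12).

**Step 4: Summation.** Every opportunity wastes $\beta$, and a collision wastes one further unit. For the opportunities starting in $(0,\zeta]$, these costs total at most $I(\zeta)+1+\beta$. The number of such opportunities is bounded, and whether an opportunity starts by time $\zeta$ is known just before its start.

By (12), the total expected drop of $V$ is therefore at most $(1+a)\mathbb EI(\zeta)+3$. Integrate (11) over the devices not holding the channel, and use (10) at times $0$ and $\zeta$. This gives (9). □

*Proof of Theorem 2.* Let $\nu_s$ be a maximizer for $G_s(q_s)$, and use it for every device of slice $s$. Put $\Gamma=\sum_sG_s(q_s)$ and $P=\sum_s\nu_sq_s$. By Lemma 1 and $q_s\ge1/\delta$,
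$$a\sum_i\lambda_iw_i=\Gamma+P,\qquad P\le\Gamma,\qquad \max_i\lambda_iw_i\le\max_s\sqrt{\nu_s}\le\sqrt{\delta\Gamma}\le\frac{\delta+\Gamma}2 .$$
Since $\bar Q<\infty$, there are times $t\to\infty$ with $\mathbb EQ(t)=o(t)$. At these times, (1) gives $\mathbb EI(t)=\delta t+o(t)$. Apply (9) with $t_0=0$ and $\zeta=t$, average over the coins, and divide by $t$. In the limit,
$$(1-a/4)(\Gamma+P)-a(\delta+\Gamma)/2\le(1+a)\delta+P .$$
Using $P\le\Gamma$ yields $(1-a)\Gamma\le(1+3a/2)\delta$. □

## VI. Delay Analysis

We use two results of Kingman.

- If $z_0=0$ and $z_{n+1}=(z_n+\Delta_n)^+$, with i.i.d. increments of negative mean and finite variance, then $\mathbb Ez_n\le\operatorname{Var}\Delta_0/(2|\mathbb E\Delta_0|)$ [16].
- The stationary M/D/1 workload multiplied by $\delta$ converges in law, as $\delta\to0$, to an exponential variable with mean $1/2$ [17].

If a part of Theorem 1 failed for some $\varepsilon$, it would fail along a sequence of systems with $a\to0$. We fix such a sequence and pass to subsequences freely. In particular, we may assume that either $\delta>a^{3/4}$ throughout or $\delta\le a^{3/4}$ throughout.

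### A. The Case $\delta>a^{3/4}$

Since $0\le G\le a$, we have $\lambda/(2\delta)\le\Phi_c\le\lambda/(2(\delta-ca))$. As $a/\delta\to0$, part (a) follows from (2).

In Algorithm 1, i.i.d. jobs are released every $a$ time units. By (7), $\mathbb EB=\lambda a+O(a^2)$ and $\operatorname{Var}B\le\lambda a+O(a^2)$. A packet waits at most $a$ for the release of its job. Its mean wait within the job is at most $\mathbb E[K(B-1)]/\mathbb EK=O(a)$. The wait of the job itself is independent of its contents, so Kingman's inequality gives
$$D\le1+\frac{\lambda+O(a)}{2(\delta-O(a))}+O(a)=(1+o(1))(1+\Phi_0). \tag{13}$$
This proves (b) in this case.

### B. Scaling When $\delta\le a^{3/4}$

Take $(c,c')=(1-\varepsilon,\,1-\varepsilon/2)$ for part (a), and $(c,c')=(1,\,1+\varepsilon/2)$ for part (b). Put
$$L=1/\delta+u_{c'},\qquad g(x)=cG(Lx)/\delta,$$
and use the parameters (8). Note that $T\ge\eta L\ge a^{-1/4}\to\infty$.

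By Lemma 1, $g$ is convex, $g\le c/c'<1$ on $[1,\infty)$, and $g(x)\le1/x$ on $(0,1]$. We may thus assume that $\sigma\to\sigma_*\in[0,1]$ and that $g\to g_*$ locally uniformly on $(0,\infty)$.

If $\sigma_*>0$, let $\Phi_*>0$ be the mean of the density
$$\pi_*(x)\propto\exp\Big(\frac2{\sigma_*}\int_1^x(g_*-1)\Big).$$
The rescaled densities (4), normalized to equal one at $x=1$, are then uniformly bounded on $(0,1]$ and have uniform exponential tails. Dominated convergence gives
$$\Phi_c/L\to\Phi_*. \tag{14}$$

A *test function* is a smooth $\varphi\ge0$ with compact support in $(0,\infty)$. For each one, put
$$h(x)=\int_{-\infty}^x\varphi,\qquad \mathcal L\varphi=\frac{\sigma_*}2\varphi'+(g_*-1)\varphi .$$

**Lemma 5.** *Let $\mu$ be a probability measure on $[0,\infty)$.*

*(i) Suppose $\int\mathcal L\varphi\,d\mu\ge0$ for all test functions. Then the mean of $\mu$ is at most $\Phi_*$ if $\sigma_*>0$, and at most $1$ if $\sigma_*=0$.*

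*(ii) Suppose $\sigma_*>0$, $\mu(\{0\})=0$, and $\int\mathcal L\varphi\,d\mu\le0$ for all test functions. Then the mean of $\mu$ is at least $\Phi_*$.*

*Proof.* See Appendix C. □

### C. Proof of Theorem 1(a)

Suppose that the protocols in the sequence violate (a). Theorem 2, with one slice and $q_1=\max\{\bar Q,1/\delta\}$, gives $q_1\ge u_{c'}$ for small $a$. Hence $\bar Q\ge L(1-2\sigma)$. By (5), $\Phi_c\le L(1+O(\sigma))$. This is a contradiction if $\sigma_*=0$, so assume $\sigma_*>0$.

Let $x_n=W(nT)/L$ and fix a test function $\varphi$. Implied constants may depend on $\varphi$ and $\varepsilon$. Condition on the coins and on the past up to $nT$, and measure time, $A$ and $I$ from $nT$. Write
$$x=x_n,\qquad \xi=(A(T)-T)/L,\qquad \iota=\min\{I(T)/L,\ r\}.$$
By (1), $x_{n+1}\ge x+\xi+\iota$.

*Wasted time.* We claim that, uniformly for $x$ in the support of $\varphi$,
$$\mathbb E\iota\ge\eta\,(g(x)-o(1)). \tag{15}$$
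Put $u=Lx$, and let $\nu$ be a maximizer for $G(u)$. Then $G(u)=O(\delta)$, and Lemma 1 gives $\nu=O(\delta/L)=O(\delta^2)$. Apply Lemma 4 with all $\nu_i=\nu$ and with
$$\zeta=\min\big\{T,\ \inf\{t:I(t)=rL\}\big\}.$$
Then $I(\zeta)=L\iota$. Since $\lambda_iw_i\le\sqrt\nu$, the left side of (9) is at least $(G(u)+\nu u)\mathbb E\zeta-O(a\delta T)$.

For $t\le\zeta$, (1) gives $Q(t)\le u+rL+\sup_{t'\le T}(A(t')-\lambda t')$. By Doob's inequality, the supremum has mean at most $2\sqrt T\le2r^2L$. The right side of (9) is therefore at most
$$(1+a)L\,\mathbb E\iota+\nu u\,\mathbb E\zeta+O(r\delta T+aL+1).$$
All error terms are $o(\eta L)$, so
$$G(u)\,\mathbb E\zeta\le(1+a)L\,\mathbb E\iota+o(\eta L).$$
Markov's inequality gives $\mathbb E\zeta\ge T(1-\mathbb E\iota/r)$. Substituting,
$$\eta\,G(u)/\delta\le\big(1+a+O(r^3)\big)\mathbb E\iota+o(\eta).$$
Since $g(x)\le G(u)/\delta$, this proves (15).

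*Drift.* Poisson moments give $\mathbb E\xi=-\eta$, $\mathbb E\xi^2=\eta(\sigma_*+o(1))$ and $\mathbb E\xi^4=O(\eta^2)$. By Taylor's theorem,
$$\mathbb Eh(x+\xi)-h(x)=\eta\big(\tfrac{\sigma_*}2\varphi'(x)-\varphi(x)+o(1)\big).$$
Since $h$ is nondecreasing and $\varphi$ is Lipschitz,
$$h(x_{n+1})-h(x+\xi)\ge\iota\,\big(\varphi(x)-O(r)\big)^+\,\mathbf 1\{|\xi|\le r\}.$$
Also, $\mathbb E[\iota\mathbf 1\{|\xi|>r\}]\le r\cdot O(\eta^2/r^4)=o(\eta)$. Together with (15), these estimates give, uniformly in $x$ and in the past,
$$\mathbb Eh(x_{n+1})-h(x)\ge\eta\big(\mathcal L\varphi(x)-o(1)\big). \tag{16}$$

*Averaging.* Remove the conditioning. By (1), $\mathbb EW(nT+t)\ge\mathbb EW(nT)-\delta T$ for $0\le t\le T$. The averages of the laws of $x_0,\dots,x_{n-1}$ thus have means with upper limit at most $(\bar Q+1)/L+\eta\le D/L+\eta$.

For each system, take a weak limit point of these averages. Then take a weak limit point $\mu$ along the sequence of systems. The bound on the means ensures tightness. By (14) and the violation of (a), $\mu$ has mean at most $(1-\varepsilon)\Phi_*$.

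Since $h$ is bounded, summing (16) gives $\int\mathcal L\varphi\,d\mu\le0$. Since $W$ dominates the M/D/1 workload and $\sigma_*>0$, Kingman's limit gives $\mu(\{0\})=0$. Lemma 5(ii) now shows that the mean of $\mu$ is at least $\Phi_*$, a contradiction. □

### D. Proof of Theorem 1(b)

Now let $x_n=X_n/L$. Condition on $x_n=x$, and write $\Delta=x_{n+1}-x$. Since $v\ge rL$, we have $g(v/L)\le1/r$, and Lemma 3(ii) gives $\Omega=O(r^3L)$. Lemma 3(iii) gives
$$\mathbb E(M-rL/2)^+=O(r^5L),\qquad \mathbb E\big[((M-rL/2)^+)^2\big]=O(r^6L^2). \tag{17}$$

*Drift.* If $x\ge2r$, then $\bar u\le v\le X_n-rL$, so $Y\le(M-rL/2)^+$. Lemma 3 and (17) yield
$$\mathbb E\Delta\le\eta\big[(1+r)^2g(v/L)-1+O(r)\big],\qquad \mathbb E\Delta^2=\eta(\sigma+o(1)),\qquad \mathbb E|\Delta|^3=O(r^6). \tag{18}$$
For every $x$, we have $v\le X_n+rL$, and hence $Y\le2rL+M$. In particular,
$$x_{n+1}\le5r+2M/L\qquad\text{if }x<2r. \tag{19}$$

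Fix a test function. On its support, $v/L=x-r$ for small $r$. Taylor's theorem and (18) give, uniformly for $x\ge2r$,
$$\mathbb Eh(x_{n+1})-h(x)\le\eta\big(\mathcal L\varphi(x)+o(1)\big). \tag{20}$$
This also holds for $x<2r$. There $h(x)=\mathcal L\varphi(x)=0$, while (19) gives $\mathbb Eh(x_{n+1})=O(r^8)$.

*Second moments.* For $x\ge2$ we have $v\ge L$. Thus $\mathbb E\Delta\le-\kappa\eta$ for small $r$, where $\kappa=(1-1/c')/2$. Put $z_n=(x_n-2)^+$. Taylor's theorem, (18) and (19) give
$$\mathbb E[z_{n+1}^3\mid x_n]-z_n^3\le\eta\,(-3\kappa z_n^2+6z_n+1).$$
Summing shows that the averages of $\mathbb Ex_n^2$ are bounded by a constant depending only on $\varepsilon$.

*Averaging.* By Lemma 3(i) and (iv), for $0\le t<T$,
$$\mathbb E[Q(nT+t)\mid X_n]\le\max\{X_n,U(t)\}+\mathbb E[Y+M\mid X_n]+\Omega\le X_n+O(rL).$$
For each system, take a weak limit point of the averaged laws of $x_n$, along a subsequence that attains the upper limit of their means. Then take a limit point $\mu$ along the sequence of systems. The second-moment bound makes the means converge at both steps. Hence $\limsup\bar Q/L$ is at most the mean of $\mu$.

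Summing (20) gives $\int\mathcal L\varphi\,d\mu\ge0$, so Lemma 5(i) applies.

- If $\sigma_*>0$, then (14) gives $\bar Q\le(1+o(1))\Phi_1$.
- If $\sigma_*=0$, then $\bar Q\le(1+o(1))L$, while (5) gives $\Phi_{1+\varepsilon}\ge L(1-O(\sigma))$.

In both cases $\bar Q\le(1+o(1))\Phi_{1+\varepsilon}$. Since $\lambda\to1$, the sequence cannot violate (b). □

### E. Proof of Theorem 3

If $\delta>a^{3/4}$, let all devices contend. For small $\beta$, (13) gives $\bar Q\le1/\delta\le\varepsilon q$.

Otherwise take $L=q$, so that $\sigma\le\varepsilon^2/2$. In every frame, build the jobs of slice $s$ as in Section IV-C, with the fixed target $v_s=\max\{q_s,rL\}$. Serve all jobs in order of release. Summing over slices, the proof of Lemma 3 applies with $\sum_sG_s(v_s)$ in place of $G(v)$, with $\bar u\le\sum_sv_s$, and with constants depending on $S$. Thus $\Omega\le(1-\varepsilon/2)\eta L$ for small $\beta$.

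Put $z_n=(X_n-\bar u-rL)^+/L$. Lemma 3(iv) gives
$$X_n+Y\le\bar u+rL+Lz_n+(M-rL/2)^+. \tag{21}$$
Therefore $z_{n+1}\le(z_n+\Delta_n)^+$, where the variables
$$\Delta_n=\Big(\sum_jB_j-T+(M-rL/2)^+\Big)\Big/L$$
are i.i.d. By (17), $\mathbb E\Delta_n\le-\varepsilon\eta/3$ and $\operatorname{Var}\Delta_n\le\eta(\sigma+o(1))$. Kingman's inequality gives $\mathbb Ez_n\le3\varepsilon/4+o(1)$.

By (21) and Lemma 3(i), (iv), released jobs contain on average at most $L(\mathbb Ez_n+O(r))$ waiting packets at offsets $t\ge r^2T$. The first $r^2T$ time units add at most $r^2\bar u$ to the time average. Unreleased packets of slice $s$ number on average at most $v_s+5r^6L$. Hence
$$\bar Q_s\le q_s+(3\varepsilon/4+o(1))\,q,$$
where the $o(1)$ term depends only on $\beta$, $S$ and $\varepsilon$. □

## VII. Illustrative Results

In this section, $\beta\to0$ and $\delta=\theta a$ for a fixed $\theta>0$.

### A. Identical Devices

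**Corollary 1.** *If $\lambda_i=\lambda/N$ and $N\beta\to\infty$, then*
$$D^*\sim\begin{cases}\dfrac1{2(\theta-1)a},&\theta>1,\\[2mm](1-\theta)\,aN,&1/2\le\theta<1,\\[1mm]\dfrac{aN}{4\theta},&0<\theta\le1/2.\end{cases}$$

*Proof.* Here $G(u)=\lambda(a-u/N)$ for $u\le aN/2$, and $G(u)=\lambda a^2N/(4u)$ otherwise.

For $\theta>1$ and $c<\theta$, we have $G\le a$ and $G(x/a)/a\to1$ for each $x$. Dominated convergence gives $a\Phi_c\to1/(2(\theta-c))$.

For $\theta<1$, we have $1/\delta=o(aN)$. The ratio $u_c/(aN)$ has a limit that is continuous in $c$ near $1$, and its value at $c=1$ is the stated coefficient. Apply (5).

In both cases, Theorem 1 with $\varepsilon\to0$ completes the proof. □

In the middle range, the partition that balances the overhead polls a fraction $2(1-\theta)$ of the devices. Thus splitting the population helps even when all devices are alike.

### B. Heterogeneous Devices

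**Corollary 2.** *If $\lambda_i\propto1/i$, $0<\theta<1$ and $\log(1/\beta)=o(\log N)$, then $D^*=N^{1-\theta+o(1)}$.*

*Proof.* Harmonic sums give $F(N^{-\gamma})=a(1-\gamma+o(1))$ for $0<\gamma<1$. A maximizer for $G(N^\gamma)$ is at most $N^{-\gamma}$, by Lemma 1. On the other hand, for every $\gamma'>\gamma$, the choice $\nu=N^{-\gamma'}$ has $\nu N^\gamma=o(a)$. Thus $G(N^\gamma)=a(1-\gamma+o(1))$, and $u_c=N^{1-\theta/c+o(1)}$ for $c$ near $1$. Since $1/\delta=N^{o(1)}$, (5) and Theorem 1 give the result. □

For comparison, polling every device with periods $\tau_i$ requires $\sum_i\beta/\tau_i\le\delta$. By the Cauchy–Schwarz inequality, its nominal backlog $\frac12\sum_i\lambda_i\tau_i$ is then at least $\beta(\sum_i\sqrt{\lambda_i})^2/(2\delta)$. For this traffic, that is $N^{1-o(1)}$, so the partition gains a polynomial factor.

## VIII. Conclusion

For known Poisson traffic on the carrier-sense channel of Section II, a backlog-dependent threshold between polling and contention attains the minimum mean delay as $\beta\to0$, in the sense of Theorem 1. The same overhead function gives the airtime needed by each slice when backlogs are large. Our compactness argument gives no numerical value for $\beta_0$. The exact optimum at fixed $\beta$, the delay inside the transition at $\delta=\sqrt{2\beta}$, and the effect of channel errors remain open.

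## Appendix

### A. Proof of Lemma 1

The function $F$ is continuous and at most $a$. It is also at most $a\sqrt\nu\sum_i\sqrt{\lambda_i}$, with equality for small $\nu$. Hence the maximum in (3) is attained and is positive, and $G(u)\le a^2(\sum_i\sqrt{\lambda_i})^2/(4u)$. As a maximum of decreasing affine functions, $G$ is convex and nonincreasing.

For $0<t\le1$, we have $F(t^2\nu)\ge tF(\nu)$. If $\nu$ is a maximizer at $u$, then $G(u/t)\ge tF(\nu)-t\nu u=tG(u)$. Thus $uG(u)$ is nondecreasing. Also, $tF(\nu)-t^2\nu u\le G(u)$, with equality at $t=1$. The left derivative at $t=1$ gives $F(\nu)\ge2\nu u$, which is $\nu u\le G(u)$.

For $c<c'$, the ratio $\pi_{c'}/\pi_c$ is increasing, so $\Phi_c\le\Phi_{c'}$. The density $\pi_0$ is exponential with mean $\lambda/(2\delta)$.

Beyond $u_{c'}$, the slope of $\log\pi_c$ is at most $-2\delta(c'-c)/c'$. Below $u_c$, the slope of $\log\pi_{c'}$ is at least $2\delta(c'-c)/c'$. Comparing the overshoot of $u_{c'}$ and the undershoot of $u_c$ with an exponential variable of this rate gives (5). □

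### B. Proof of Lemma 3

*(i)* Consider a class with period $\tau$ and total rate $\Lambda'$, and extend its schedule periodically in both directions. Its contribution to $U$ grows at rate $\Lambda'$ and falls by $\lambda_i\tau$ at the release for device $i$. This fall equals the growth in the preceding gap. The contribution therefore stays within $\max_i\lambda_i\tau$ of its time average $\Lambda'\tau/2$.

Let $\bar u$ be the sum of these averages. Since periods were rounded down, $\bar u\le u\le v$. For every member of the class, $\tau\le\tau_i$ implies $\lambda_i\tau\le a^2/(\nu\tau)$. Also, $\tau\ge a/((1+r)\sqrt\nu)$, because $\lambda_i\le1$. Summing the geometric series over classes bounds the total deviation by
$$\frac{(1+r)^2a}{r\sqrt{\nu_0}}\le4r^6\sqrt{L/\delta}\le4r^6L .$$

Starting the intervals at offset $0$ can only lower $U$. It has no effect after one period, and every period is at most $a/\nu_0=r^2T$. The RA devices contribute at most $a\le r^6L$.

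*(ii)* There are at most $(1+r)T\sum_{i\le k}1/\tau_i+2k$ DA jobs and $T(\Lambda+\delta)/a+1$ RA jobs. Each costs $\beta$. The mean packet counts of the RA jobs are at most $a$ and sum to $\Lambda T$. By (7), their collisions cost at most $(1+r)a\Lambda T/2$ on average. With (6), this gives
$$\Omega\le(1+r)\omega T+a\delta T/2+2av+\beta=(1+r)\omega T+O(r^7L).$$
Now apply Lemma 2. We have $\nu_0vT\le r^5L$, and Lemma 1 gives $G(v-a)\le G(v)\,v/(v-a)\le(1+r)G(v)$.

*(iii)* The total packet count is Poisson with mean $\lambda T$, where $T\ge1$ and $\lambda=1-O(r)$. By (7), the independent collision times satisfy $\sum_j\mathbb EZ_j^p=O(aT)$ for $p=2,4$. Thus $\sum_jB_j$ has variance $\lambda T+O(\sqrt a\,T)$ and fourth central moment $O(T^2)$. Doob's inequality and $T\le r^4L^2$ give the bound on $\mathbb EM^4$.

*(iv)* Let $t_j$ be the release offsets. The completion offsets obey $R_0=X_n$ and $R_j=\max\{R_{j-1},t_j\}+B_j$. This gives the stated recursion, with total pause
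$$Y=\Big(\max_j\Big\{t_j-\sum_{l<j}B_l\Big\}-X_n\Big)^+ .$$
We have $\sum_{l<j}B_l\ge\lambda t_j-U(t_j-)-M$. The inner maximum is therefore at most $\delta T+\sup U+M\le\bar u+2\eta L+M$.

Finally, all jobs released by offset $t$ are complete by offset $X_n+Y+\lambda t-U(t)+\Omega+M$. Each of their packets still waiting at $t$ needs one time unit between these two offsets. This proves the last assertion. □

### C. Proof of Lemma 5

If $\sigma_*=0$, use test functions supported in $(1,\infty)$, where $g_*<1$. The hypothesis of (i) then forces $\mu((1,\infty))=0$.

Let $\sigma_*>0$. By mollification, the hypotheses extend to nonnegative $C^1$ functions with compact support in $(0,\infty)$. Take $\varphi=\chi/\pi_*$, where $\chi$ is a test function. Then
$$\mathcal L\varphi=\frac{\sigma_*}2\,\frac{\chi'}{\pi_*}.$$

In (i), the distributional derivative of $\mu/\pi_*$ is therefore nonpositive. So $d\mu=f\pi_*\,dx$ on $(0,\infty)$ for a nonincreasing function $f$. It follows that
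$$\int(x-\Phi_*)f\pi_*\,dx=\int(x-\Phi_*)\big(f(x)-f(\Phi_*)\big)\pi_*\,dx\le0 .$$
Since $\int f\pi_*\le1$, the mean of $\mu$ is at most $\Phi_*$.

In (ii), $f$ is nondecreasing, the inequality is reversed, and $\int f\pi_*=1$. The mean of $\mu$ is then at least $\Phi_*$. □
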